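\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[algo2e,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\oona}{(1+1)~NA\xspace}
\newcommand{\breed}{\textsc{Breed}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\title{A Runtime Analysis of Neuroevolution on Threshold Networks\\ of Arbitrary Depth in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze an evolutionary algorithm that evolves the hidden weights, the output weights and the size of a network of threshold neurons. As in the framework of Fischer, Larsen and Witt, inputs are uniform on the unit sphere in $\R^D$ and fitness values are exact. The target may be any layered threshold network, of any depth, whose $k$ first-layer weight vectors span at most $D-3$ dimensions. With parameters set from $D$, $k$ and $\eps$, the algorithm reaches error $\eps$ after an expected number of $D^6(k/\eps)^{O(k)}$ evaluations. If the target also has only two layers, polynomially bounded integer output weights and no nearly redundant neuron, then a bound polynomial in $k$ holds. The proofs rest on a description of the local \oona with one neuron. Started close to a decision boundary, the neuron grows while staying tangent to it, so a hidden neuron of the target can be obtained by recombining two neurons from one run. For general targets, exponential dependence on $k$ is unavoidable with one bit of feedback per evaluation, and a fixed exponent of $D$ is impossible with fitness values of fixed polynomial precision.
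\end{abstract}

\section{Introduction}

In \emph{neuroevolution}, the weights and often the topology of an artificial neural network are found by variation and selection \cite{SM02,SCLM19}. No derivatives are needed, so the approach applies to networks of threshold neurons, where backpropagation does not. It is natural to ask which networks can be found in this way, and how the cost grows with the number of inputs and the complexity of the target.

Runtime analysis has answered such questions for many evolutionary algorithms \cite{DN20}. Fischer, Larsen and Witt \cite{FLW23} brought it to neuroevolution. They introduced the (1+1)~Neuroevolution Algorithm (\oona), whose fitness is the fraction of the unit sphere classified correctly, and analyzed it for two inputs and one or two neurons joined by a fixed OR. They left open higher dimensions, evolved output layers, evolved topologies and richer classes of problems. Later work added a ReLU-like neuron and dynamic fitness evaluation \cite{FWW24}. Analyses of evolutionary architecture search \cite{LQS24,LQL25} vary the topology, but use two-dimensional benchmarks and assume that suitable weights are supplied. Lin and Chen \cite{LC26} bound the regret of selecting from a finite pool of architectures with online plasticity. In the related theory of evolvability, single halfspaces can be evolved in high dimensions, under spherical symmetry \cite{KVV10} or with a margin and a non-linear loss \cite{Fel11}. We know of no published runtime bound for neuroevolution on general multi-layer targets.

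This paper proves such a bound and addresses the four open directions of \cite{FLW23} together. We keep uniform inputs and exact fitness values. Our algorithm uses short runs of the local \oona, recombines two neurons from each run, and inserts the resulting neurons into a growing network under elitist selection. Its parameters are set from the quantities that appear in the bounds below. The target is a layered threshold network whose $k$ first-layer weight vectors span at most $D-3$ dimensions, which always holds for $k\le D-3$.
\begin{itemize}
\item Every such target is learned to error $\eps$ in expected time $D^6(k/\eps)^{O(k)}$ (Theorem~\ref{thm:deep}). The upper layers are arbitrary. The first-layer neurons need not be separated from each other or linearly independent.
\item If the target has two layers and integer output weights of total size $W$, and dropping any first-layer neuron forces an error above $\iota$, then the expected time is $D^6\,\mathrm{poly}(k,W,1/\iota,1/\eps)$ (Theorem~\ref{thm:shallow}).
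\end{itemize}

The main difficulty is that a hidden neuron of the target may be useless on its own. If the target is a parity of several neurons with orthogonal weights and zero bias, each of them has accuracy exactly $1/2$. We therefore study the path of the local \oona instead of its limit. A neuron that starts inside the positive class inflates like a balloon. On meeting a boundary it is pushed along the normal and keeps touching the boundary at almost the same point (Theorem~\ref{thm:path}). The neurons on this path lie close to a two-dimensional linear family, and this family contains the hidden neuron that forms the boundary. An isoperimetric argument then shows that the hidden neurons which can be found in this way nearly determine the target.

Several ingredients are borrowed. The motion of the balloon resembles the flow of the distance function in the theory of the medial axis \cite{Lie04}. The crossover is a form of line recombination \cite{MS93}. Training units before inserting them goes back to cascade-correlation \cite{FL90}. The analysis of the output layer is the greedy approximation argument of Jones \cite{Jon92}, and Feldman \cite{Fel11} used a non-linear loss to evolve halfspaces. Reading hidden neurons off the decision boundary is the idea behind Baum's query algorithms \cite{Bau91} and hard-label model extraction \cite{CCH25}. With membership queries, functions of $k$ halfspaces can be learned under Gaussian inputs in time $\mathrm{poly}(D)\,k^{\mathrm{poly}(k/\eps)}$, even agnostically \cite{DKK24}. Exact fitness values are a strong form of access, and we claim no advance over special-purpose query algorithms. Our results concern what unbiased mutation, recombination and selection achieve.

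Section~\ref{sec:prelim} defines the networks, algorithms and problems. Section~\ref{sec:runtime} contains the runtime analysis, Section~\ref{sec:lower} gives two lower bounds, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $D\ge4$, $\Sph$ is the unit sphere in $\R^D$ and $\mu$ is the uniform probability measure on it. We write $d(x,x')$ for the angle between two points, $B(w,\rho)=\{x\in\Sph: d(w,x)<\rho\}$ for an open cap, and $t_+=\max\{t,0\}$. All constants in asymptotic notation are absolute.

\subsection{Neurons and Networks}

A classification problem is a measurable function $y\colon\Sph\to\{-1,1\}$, which divides the points into negative and positive ones. A \emph{neuron} is given by an affine function $\ell$. It outputs~$1$ where $\ell(x)>0$ and $0$ elsewhere. We also allow its negation. The neuron $(w,\rho)$, with $w\in\Sph$ and $\rho\in[0,\pi]$, has $\ell(x)=w\cdot x-\cos\rho$ and fires on $B(w,\rho)$. Its fitness is the one from \cite{FLW23}:
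\[
f(w,\rho)=\mu(\text{positive points in }B(w,\rho))+\mu(\text{negative points outside }B(w,\rho)).
\]

A \emph{block} is an AND of neurons, where the empty AND is the constant~$1$. The networks we evolve compute a weighted sum $g=\sum_j o_jA_j$ of blocks and classify $x$ as positive if $g(x)>0$. They are compared by the loss
\[
L(g)=\E\big[(1-y(x)g(x))_+^2\big].
\]
The classification error is at most $L(g)$. For a single neuron with outputs $\pm1$ we have $L=4(1-f)$, so $L$ extends the fitness $f$ to real-valued sums.

\subsection{Algorithms}

The \oona is defined in \cite{FLW23} for two inputs. The loop of Algorithm~\ref{alg:breed} is a $D$-dimensional version of its local variant with one neuron. The neuron has $D$ degrees of freedom, so the bias is mutated with probability $1/D$. Otherwise the weight vector is rotated in a random direction. Both kinds of step are measured as angles, and the run starts from a neuron that never fires. At the end, the neurons from the middle and the end of the run are recombined. The child is the linear combination of the two whose hyperplane passes through a random input.

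\begin{algorithm2e}[ht]
$\delta\gets 2D\theta/(3\tau)$; $\rho_0\gets0$; draw $w_0$ uniformly from $\Sph$\;
\For{$t=0,\dots,2\tau-1$}{
With probability $1/D$, let $w'=w_t$ and $\rho'=\rho_t\pm\delta$ with a uniform sign. Otherwise, let $\rho'=\rho_t$ and $w'=w_t\cos\delta+u\sin\delta$ for a uniform unit vector $u\perp w_t$\;
\leIf{$\rho'\in[0,\pi]$ and $f(w',\rho')\ge f(w_t,\rho_t)$}{$(w_{t+1},\rho_{t+1})\gets(w',\rho')$}{$(w_{t+1},\rho_{t+1})\gets(w_t,\rho_t)$}
}
Let $\ell'$ and $\ell''$ be the affine functions of $(w_\tau,\rho_\tau)$ and $(w_{2\tau},\rho_{2\tau})$\;
Draw $z$ uniformly from $\Sph$\;
\Return the neuron given by $\ell''(z)\,\ell'-\ell'(z)\,\ell''$, negated with probability $1/2$\;
\caption{\breed, with radius scale $\theta$ and run length $2\tau$}
\label{alg:breed}
\end{algorithm2e}

Algorithm~\ref{alg:grow} evolves the network. A mutation adds one block of newly bred neurons and scales down the existing output weights. Selection charges a fixed price for the new block.

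\begin{algorithm2e}[ht]
$g\gets0$; $\lambda\gets\eps/(16W^2)$\;
\While{termination criterion not met}{
Draw $j\in\{0,\dots,J\}$ and $\sigma\in\{-1,1\}$ uniformly\;
Let $A$ be the AND of the results of $j$ independent calls of \breed\;
$g'\gets(1-\lambda)g+\lambda\sigma WA$\;
\lIf{$L(g')\le L(g)-\eps^2/(128W^2)$}{$g\gets g'$}
}
\caption{Growing NA, with fan-in $J\ge1$, weight bound $W\ge1$ and target loss $\eps\le1/2$}
\label{alg:grow}
\end{algorithm2e}

We always have $|g|\le W$. Since $L(0)=1$, the network never has more than $128W^2/\eps^2$ blocks. Each evaluation is used only to accept or reject an offspring.

\paragraph{Optimization time} The \emph{optimization time} of the Growing NA is the number of evaluations of $f$ and $L$, including those inside \breed, until $L(g)\le\eps$. At that point the classification error is at most~$\eps$.

\subsection{Problems}

\begin{definition}
A \emph{network problem with $k$ neurons} is a function $y=G(h_1,\dots,h_k)$, where $h_1,\dots,h_k$ are neurons and $G\colon\{0,1\}^k\to\{-1,1\}$ is arbitrary. Its \emph{rank} is the dimension of the span $V$ of the weight vectors of $h_1,\dots,h_k$. It is \emph{$\iota$-irredundant}, for $0<\iota\le1$, if every classifier that is a function of only $k-1$ of these neurons has error greater than $\iota$.
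\end{definition}

Every threshold network in which only the first layer reads the inputs defines a network problem, whatever its depth. The benchmarks \textsc{Quarter} and \textsc{TwoQuarters} of \cite{FLW23} have $k=2$ in every dimension.

Write $h_i=(a_i,R_i)$, and call $H_i=\{x\in\Sph:d(a_i,x)=R_i\}$ its \emph{wall}. After discarding constant neurons and merging neurons with the same wall, we may assume that $0<R_i<\pi$ and that the walls are distinct. A \emph{cell} consists of all points off the walls that share one pattern $(h_1,\dots,h_k)$. We label all points on walls as positive, which changes no fitness value. The negative points then form an open set $K$, which is a union of cells.

We need two geometric tools. The first collects standard facts about the sphere. They follow from the formula for its marginal densities and from $\sqrt{s-1/2}\le\Gamma(s+1/2)/\Gamma(s)\le\sqrt s$.

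\begin{lemma}
\label{lem:sphere}
Let $x$ be uniform on $\Sph$ and let $a\in\Sph$.
\begin{enumerate}
\item[(a)] Write $x=a\cos t+x'\sin t$ with a unit vector $x'\perp a$. The \emph{azimuth} $x'$ is uniform and independent of the \emph{polar angle} $t\in[0,\pi]$. The latter has density $C_D\sin^{D-2}t$, where $\sqrt D/4\le C_D\le\sqrt D/2$. The function $\sin^{D-2}t$ is $\sqrt D$-Lipschitz.
\item[(b)] The density of $a\cdot x$ is at most $\sqrt D/2$. The density of the projection of $x$ onto a plane is at most $D/(2\pi)$.
\item[(c)] If $n\perp a$ is a unit vector and $u\perp a$ is a uniform unit vector, then $\E[(u\cdot n)_+]\ge(2\pi(D-1))^{-1/2}$.
\item[(d)] If $1\le k'=\dim V\le D-3$, then the projection $x_V$ has a log-concave density, proportional to $(1-\norm{x_V}^2)^{(D-k'-2)/2}$. Moreover, $\E[\norm{x_V}^2]=k'/D$ and $\E[1/(1-\norm{x_V}^2)]=\frac{D-2}{D-k'-2}\le k'+1$.
\end{enumerate}
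\end{lemma}

\begin{lemma}[\cite{DF91,LS93}]
\label{lem:iso}
Let $\pi_0$ be a finite measure with a log-concave density on a convex set of diameter at most $\Delta$. Let $S_1,S_2,S_3$ be a measurable partition of this set, with $S_1$ and $S_2$ at Euclidean distance at least $t$. Then $\pi_0(S_3)\ge(t/\Delta)\min\{\pi_0(S_1),\pi_0(S_2)\}$.
\end{lemma}

\section{Runtime Analysis}
\label{sec:runtime}

Our main result makes no assumption on the upper layers of the target.

\begin{theorem}
\label{thm:deep}
Let $k\ge1$ and $0<\eps\le1/2$. There are parameters, depending only on $D$, $k$ and $\eps$, for which the expected optimization time of the Growing NA is $D^6(k/\eps)^{O(k)}$ on every network problem with $k$ neurons and rank at most $D-3$.
\end{theorem}

For irredundant targets, the exponent $k$ can be replaced by the fan-in of the blocks.

\begin{theorem}
\label{thm:shallow}
Consider an $\iota$-irredundant network problem with $k$ neurons and rank at most $D-3$. Suppose that $y=\sign(\sum_jo_jA_j)$, where each $A_j$ is an AND of at most $J$ of the neurons or their negations, the $o_j$ are integers with $\sum_j|o_j|\le W$, and the sum is never zero. For $0<\eps\le1/2$ there are parameters, depending only on $D,k,J,W,\iota$ and $\eps$, for which the expected optimization time of the Growing NA is $D^6\big(kW/(\iota\eps)\big)^{O(J)}$.
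\end{theorem}

Two-layer networks are the case $J=1$. Indeed, for integer weights, an output neuron that tests $\sum_io_ih_i\ge o_0$ computes the sign of $2(\sum_io_ih_i-o_0)+1$. For example, the majority of an odd number $k\le D-3$ of neurons with orthogonal weights and zero bias is $\Omega(1/\sqrt k)$-irredundant, so it is learned in time polynomial in $D$, $k$ and $1/\eps$. The architecture of \cite{LQS24}, an OR of blocks with at most three neurons, is the case $J=3$.

We first describe the path of the local \oona. We then show that \breed finds the neurons that are visible on the decision boundary, that these neurons suffice, and that selection assembles them.

\subsection{The Path of a Single Neuron}

This subsection applies to every classification problem.

\begin{definition}
Let $0<\theta\le1/2$, let $c\in\Sph$, let $\nu\perp c$ be a unit vector, and put $\gamma(s)=c\cos s+\nu\sin s$. The pair $(c,\nu)$ is a \emph{$\theta$-contact} if
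\begin{enumerate}
\item[(C1)] the cap $B(\gamma(\theta),\theta)$ contains no negative point, and
\item[(C2)] $c$ lies in the closure of a connected open set of negative points that is not contained in $B(c,2\theta)$.
\end{enumerate}
\end{definition}

The caps $B(\gamma(s),s)$ are nested and touch each other at $c$. The next theorem says that the algorithm follows them. Nothing is assumed about the smoothness of the boundary, and the negative set in (C2) may be arbitrarily thin.

\begin{theorem}
\label{thm:path}
There is a constant $C$ with the following property. Let $(c,\nu)$ be a $\theta$-contact, let $0<\xi\le1/(C\sqrt D)$, and let $\tau\ge CD^4/\xi^4$. Suppose that the loop of \breed starts at $w_0=\gamma(s_0)$ with $\theta/8\le s_0\le\theta/4$. Then, with probability at least $1/2$, all $t\le2\tau$ satisfy
\[
\Big|\rho_t-\frac{\theta t}{3\tau}\Big|\le\frac\theta{100}
\qquad\text{and}\qquad
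\norm{w_t-\gamma(\max\{s_0,\rho_t\})}\le\xi\theta .
\]
\end{theorem}

Put $\beta=\xi/20$ and $\kappa=\beta^2/(C_1D)$, where $C_1\ge32$ is a large constant that is fixed at the end of the proof. We choose $C$ so large in terms of $C_1$ that
\begin{equation}
\label{eq:small}
\beta\le\frac1{1200\sqrt D}\qquad\text{and}\qquad\delta\le\frac{\kappa^2\theta}{C_1D}.
\end{equation}
For a state $(w,\rho)$, let $m=\max\{s_0,\rho\}$ and $r=d(w,c)$. Write $w=c\cos r+e\sin r$ with a unit vector $e\perp c$, and let $\omega$ be the angle between $e$ and $\nu$. The state is \emph{good} if
\begin{equation}
\label{eq:good}
\rho\le0.68\,\theta,\qquad m-r\le\kappa\theta,\qquad r-m\le12\beta\theta,\qquad\omega\le\beta .
\end{equation}
The initial state is good. In a good state, $\theta/9\le r\le3\theta/4$ and $\sin r\ge\theta/10$. We use two vectors orthogonal to $w$:
\[
n=e\cos r-c\sin r\qquad\text{and}\qquad v=\nu-e\cos\omega .
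\]
The unit vector $n$ points away from $c$, and $v$ points in the direction in which $\omega$ decreases. Let $Z$ be the set of negative points in $B(w,\rho+\delta)$. These are the only negative points that can influence the next step. The first helper lemma locates them.

\begin{lemma}
\label{lem:contact}
In a good state, every $z\in Z$ satisfies $v\cdot z\le4\kappa\theta$, $d(z,c)\le10\beta\theta$ and $n\cdot z\le-\theta/20$. Moreover, for every unit vector $u\perp w$,
\begin{equation}
\label{eq:uz}
|u\cdot z+(u\cdot n)\sin r|\le90\beta\sin r .
\end{equation}
\end{lemma}

\begin{proof}
Let $q=1-c\cdot z=\norm{z-c}^2/2$. By (C1), $\gamma(\theta)\cdot z\le\cos\theta$, which means $\nu\cdot z\le q\cot\theta$. We also have $d(w,z)\le r+2\kappa\theta$, and hence $w\cdot z\ge\cos r-4\kappa\theta\sin r$. This means $e\cdot z\ge q\cot r-4\kappa\theta$. Together,
\[
v\cdot z\le4\kappa\theta-q\,(\cos\omega\cot r-\cot\theta).
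\]
Now $\cot r-\cot\theta=\int_r^\theta\sin^{-2}s\,ds\ge1/r-1/\theta\ge1/(3\theta)$, while $(1-\cos\omega)\cot r\le9\beta^2/(2\theta)\le1/(12\theta)$. Therefore
\[
v\cdot z\le4\kappa\theta-\norm{z-c}^2/(8\theta),
\]
which gives the first claim. On the other hand, $v\perp c$ and $\norm v=\sin\omega\le\beta$, so $v\cdot z\ge-\beta\norm{z-c}$. Since $32\kappa\le\beta^2$, the two bounds imply $\norm{z-c}\le9\beta\theta$, and so $d(z,c)\le10\beta\theta$.

Finally, $c=w\cos r-n\sin r$ gives $u\cdot z+(u\cdot n)\sin r=u\cdot(z-c)$. This proves \eqref{eq:uz}. Taking $u=n$ yields $n\cdot z\le-\theta/20$.
\end{proof}

The second helper lemma describes selection. For a rotation in direction $u$, let $\chi(u)\in\{0,1\}$ indicate that it is accepted.

\begin{lemma}
\label{lem:selection}
In a good state, the following statements hold.
\begin{enumerate}
\item[(a)] An increase of $\rho$ is accepted, and a decrease is rejected.
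\item[(b)] If $Z=\emptyset$, then every rotation is accepted.
\item[(c)] If $v'\perp w$ and $v'\cdot z\le0$ for all $z\in Z$, then $\E[\chi(u)\,u\cdot v']\ge0$.
\item[(d)] If $\rho>r$, then $\E[\chi(u)\,u\cdot n]\ge(2\pi(D-1))^{-1/2}-100\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
A change of $\rho$ adds or removes a ring around $w$. The ring is invariant under the reflection that sends $n$ to $-n$, and its negative points satisfy $n\cdot z\le-\theta/20$. They therefore make up strictly less than half of it. This proves (a).

A rotation preserves the volume of the cap. It is thus accepted if and only if the measure of the negative points in the cap does not increase. All negative points of the old and the new cap lie in $Z$. This proves (b).

For (c), we may assume $\norm{v'}=1$. Let $u\cdot v'<0$, and let $u^*=u-2(u\cdot v')v'$ be the mirror image of $u$. Then $u^*\cdot z\le u\cdot z$ for all $z\in Z$. So every negative point in the cap proposed by $u^*$ also lies in the cap proposed by $u$, and $\chi(u^*)\ge\chi(u)$. The reflection preserves the distribution of $u$ and reverses the sign of $u\cdot v'$. Pairing $u$ with $u^*$ proves (c).

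For (d), let $B$ and $B'$ be the old and the proposed cap. Note that
\[
w'\cdot z-w\cdot z=(u\cdot z)\sin\delta-(1-\cos\delta)\,w\cdot z,
\]
and that $0<w\cdot z\le1$ on $Z$. If $u\cdot n>100\beta$, then \eqref{eq:uz} shows that this difference is negative on $Z$, so the rotation is accepted.

If $u\cdot n<-100\beta$, then $u\cdot z\ge\beta\theta\ge\delta$ on $Z$, and the difference is positive. So $B'$ contains all negative points of $B$. Let $O$ be the set from (C2). It meets $B$, because $\rho>r$ means $c\in B$. It is not contained in $B$, because $B\subseteq B(c,2\theta)$. Being connected, $O$ contains a boundary point $z$ of $B$. This point lies in $Z$, and hence in $B'$. The open set $O\cap B'$ then has a part of positive measure outside $B$, so the rotation is rejected.

We have shown that $\chi(u)\,u\cdot n\ge(u\cdot n)_+-100\beta$ for all $u$. Lemma~\ref{lem:sphere}(c) completes the proof.
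\end{proof}

\begin{proofof}{Theorem~\ref{thm:path}}
We bound the drift of three non-negative potentials, all of which start at zero:
\[
X=(m-r-\delta)_+^2,\qquad Y=(r-m-11\beta\theta)_+^2,\qquad\Psi=1-\cos\omega .
\]
Consider one step from a good state, and write $\Delta$ for the change it causes. We have $|\Delta(m-r)|\le\delta$. Along the arc from $w$ to $w'$, the distance from $c$ has initial derivative $u\cdot n$ and second derivative in $[0,10/\theta]$. An accepted rotation thus satisfies
\begin{equation}
\label{eq:dr}
\delta\,u\cdot n\le\Delta r\le\delta\,u\cdot n+5\delta^2/\theta .
\end{equation}
We also use the inequality $(a+b)_+^2\le a_+^2+2a_+b+b^2$.

\emph{Drift of $X$.} We claim that $\E[\Delta X]\le\delta^2$. It suffices to show $\E[\Delta(m-r)]\le0$ when $m-r>\delta$. If $\rho+\delta\le s_0$, then $m$ does not change, and $\E[\Delta r]\ge0$ by \eqref{eq:dr} and Lemma~\ref{lem:selection}(c) with $v'=n$. Otherwise $\rho>m-\delta>r$. Then Lemma~\ref{lem:selection}(d) gives
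\[
\frac{\E[\Delta(m-r)]}{\delta}\le\frac1{2D}-\frac{1-1/D}{\sqrt{2\pi(D-1)}}+100\beta\le-\frac1{12\sqrt D}+100\beta\le0,
\]
where we used $D\ge4$ and \eqref{eq:small}.

\emph{Drift of $Y$.} Suppose that $r-m>11\beta\theta$. Then $Z=\emptyset$, since any $z\in Z$ would give $r\le d(w,z)+d(z,c)\le m+\delta+10\beta\theta$. So all rotations are accepted, and $\E[\Delta r]\le5\delta^2/\theta$ by \eqref{eq:dr}. As $m$ does not decrease and $r\le\theta$, we obtain $\E[\Delta Y]\le11\delta^2$. This bound also holds if $r-m\le11\beta\theta$.

\emph{Drift of $\Psi$.} We have $\Psi=1-\nu\cdot\Pi w/\norm{\Pi w}$, where $\Pi$ projects onto $c^\perp$. The gradient of this function is $-v/\sin r$. Its second derivative along the arc from $w$ to $w'$ is $O(\theta^{-2})$. By Lemma~\ref{lem:contact}, the vector $v'=v+80\kappa n$ satisfies $v'\cdot z\le0$ on $Z$. Lemma~\ref{lem:selection}(c) therefore gives $\E[\chi(u)\,u\cdot v]\ge-80\kappa$. Hence
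\[
\E[\Delta\Psi]\le800\kappa\delta/\theta+O(\delta^2/\theta^2)=O(\kappa\delta/\theta).
\]

\emph{Conclusion.} Let $T$ be the first time at which the state is not good, or $2\tau$ if this is smaller. Summing the drift bounds, with $2\tau\delta=4D\theta/3$ and \eqref{eq:small}, gives
\[
\E[X_T+Y_T]=O(D\theta\delta)=O(\kappa^2\theta^2/C_1),\qquad\E[\Psi_T]=O(\kappa D)=O(\beta^2/C_1).
\]
A violation of the second, third or fourth condition in \eqref{eq:good} implies $X_T\ge\kappa^2\theta^2/4$, $Y_T\ge\beta^2\theta^2$ or $\Psi_T\ge\beta^2/3$, respectively. By Markov's inequality, each of these has probability $O(1/C_1)$.

Let $N_t$ count the proposals to increase $\rho$ in the first $t$ steps. By Lemma~\ref{lem:selection}(a), $\rho_t=\delta N_t$ for $t\le T$. The variable $\delta N_t$ has mean $\theta t/(3\tau)$ and variance at most $\delta\theta$. By Kolmogorov's inequality, it stays within $\theta/100$ of its mean for all $t\le2\tau$, except with probability $O(\delta/\theta)=O(1/C_1)$. In that case the first condition in \eqref{eq:good} is not violated either.

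For large $C_1$, with probability at least $1/2$ all states are good and $\rho_t$ is as claimed. In a good state, $\norm{w-\gamma(m)}\le\omega\sin r+|r-m|\le13\beta\theta\le\xi\theta$.
\end{proofof}

\subsection{Recombination Finds the Visible Neurons}

We return to network problems and write $\bar\theta=\theta\sqrt D$.

\begin{definition}
A point $c\in H_i$ is a \emph{contact point} of $h_i$ if $(c,\nu)$ is a $\theta$-contact for a unit normal $\nu$ of the wall $H_i$ at $c$. The \emph{visibility} of $h_i$ at scale $\theta$ is the fraction of $H_i$ that consists of contact points, multiplied by $\sin^{D-2}R_i$.
\end{definition}

In other words, the visibility is the area of the contact points in units of the area of an equator. Two neurons are \emph{$\eta$-close} if their outputs differ on a set of measure at most $\eta$.

\begin{lemma}
\label{lem:breed}
There is a constant $C'$ with the following property. Let $0<\alpha,\eta\le1$, $\bar\theta\le\alpha/2$ and $\tau\ge C'D^6/(\alpha\eta)^4$. If $h_i$ has visibility at least $\alpha$ at scale $\theta$, then \breed returns a neuron that is $\eta$-close to $h_i$ with probability $\Omega(\bar\theta\alpha^3\eta)$.
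\end{lemma}

\begin{proof}
Let $\xi=\alpha\eta/(\max\{C,142\}\sqrt D)$. For large $C'$, Theorem~\ref{thm:path} applies with this $\xi$. Note that $\sin^2R_i\ge\sin^{D-2}R_i\ge\alpha$. In particular, $R_i$ and $\pi-R_i$ exceed both $\theta$ and $\xi$.

Choose one valid normal at every contact point of $h_i$, and consider the points $\gamma(s_0)$ with $\theta/8\le s_0\le\theta/4$. In polar coordinates around $a_i$, such a point has the azimuth of $c$ and polar angle $R_i\pm s_0$. By Lemma~\ref{lem:sphere}(a), these points have measure at least
\[
\frac{\sqrt D}4\cdot\frac\theta8\cdot\Big(\alpha-\frac{\bar\theta}4\Big)\ge\frac{\bar\theta\alpha}{64}.
\]
Assume that $w_0$ is one of them and that the event of Theorem~\ref{thm:path} occurs.

Let $q(x)=1-c\cdot x$. The neuron $(\gamma(s),s)$ has the affine function
\[
\varphi_s(x)=(\nu\cdot x)\sin s-q(x)\cos s .
\]
We have $\varphi_0=-q$. Since $H_i$ passes through $c$ with normal $\nu$, the affine function of $h_i$ is $\pm\varphi_R$ for some $R\in\{R_i,\pi-R_i\}$.

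Write $\rho'=\rho_\tau$ and $\rho''=\rho_{2\tau}$. Both exceed $s_0$. So the parents $\ell'$ and $\ell''$ differ from $\varphi_{\rho'}$ and $\varphi_{\rho''}$ by at most $\xi\theta$ everywhere on $\Sph$. Moreover, $\sin(\rho''-\rho')\ge\theta/5$, and for every $s$,
\[
\varphi_s=\frac{\sin(\rho''-s)\,\varphi_{\rho'}+\sin(s-\rho')\,\varphi_{\rho''}}{\sin(\rho''-\rho')} .
\]
Substituting $\ell'$ and $\ell''$ for $\varphi_{\rho'}$ and $\varphi_{\rho''}$ yields linear combinations $\tilde\varphi$ and $\tilde q$ of the parents that differ from $\varphi_R$ and $q$ by at most $10\xi$ everywhere. Their coefficient matrix is invertible, because $\varphi_R$ and $q$ are linearly independent. Hence the child $\ell''(z)\ell'-\ell'(z)\ell''$ is a non-zero multiple of $\tilde q(z)\tilde\varphi-\tilde\varphi(z)\tilde q$.

Now assume that the polar angle of $z$ is within $\xi$ of $R_i$, and that the azimuths of $z$ and $c$ have a non-positive inner product. By Lemma~\ref{lem:sphere}(a), this has probability at least $\xi\sqrt D\alpha/8=\Omega(\alpha^2\eta)$. In this event $|\varphi_R(z)|\le\xi$ and $q(z)\ge1-|\cos R_i|\ge\alpha/2$. Thus $|\tilde\varphi(z)|\le11\xi$ and $\tilde q(z)\ge\alpha/4$. The child is then a non-zero multiple of
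\[
\psi=\tilde\varphi-\frac{\tilde\varphi(z)}{\tilde q(z)}\,\tilde q .
\]
Since $|\tilde q|\le3$, we have $|\psi-\varphi_R|\le10\xi+132\xi/\alpha\le142\xi/\alpha$ on $\Sph$. So $\psi$ and $\varphi_R$ have the same sign wherever $|\varphi_R|>142\xi/\alpha$. By Lemma~\ref{lem:sphere}(b), the remaining points have measure at most $142\xi\sqrt D/\alpha\le\eta$.

The random negation gives the right orientation with probability $1/2$. Multiplying the four probabilities proves the lemma.
\end{proof}

\subsection{The Visible Neurons Suffice}

Some neurons of the target may have tiny visibility. Their walls may hardly appear on the decision boundary, or they may be shielded by other walls very close to them. The next lemma shows that all such neurons can be dropped at once. It is the only place where the rank matters.

\begin{lemma}
\label{lem:visible}
Consider a network problem with at most $k$ neurons and rank at most $D-3$. Let $0<\eps_0\le1$, and put
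\begin{equation}
\label{eq:param}
\alpha=\frac{\eps_0^2}{100k^2},\qquad\theta=\frac{\alpha}{3k\sqrt D}.
\end{equation}
Let $I$ be the set of neurons with visibility at least $\alpha$ at scale $\theta$. Then some classifier that is a function of the neurons in $I$ has error at most $\eps_0$.
\end{lemma}

\begin{proof}
We may assume that there is at least one wall and that $K\ne\emptyset$. Let $\zeta=\eps_0/4$ and
\[
\mathcal D=\Big\{x\in\Sph:\ \norm{x_V}^2\le\frac k{\zeta D}\ \text{ and }\ 1-\norm{x_V}^2\ge\frac\zeta{2k}\Big\}.
\]
By Lemma~\ref{lem:sphere}(d) and Markov's inequality, $\mu(\mathcal D)\ge1-2\zeta$. The projection of $\mathcal D$ to $V$ is a ball of diameter at most $2\sqrt{k/(\zeta D)}$.

Let $F(x)$ be the angular distance from $x$ to $K$. It depends only on $x_V$, since $K$ is invariant under all orthogonal maps that fix $V$ pointwise. As a function of $x_V$, it is $\sqrt{2k/\zeta}$-Lipschitz on this ball. To see this, lift a segment to $\Sph$ by $p\mapsto p+\sqrt{1-\norm p^2}\,e_0$ with a fixed unit vector $e_0\perp V$. The lift stretches lengths by a factor of at most $(1-\norm p^2)^{-1/2}$.

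For each output pattern of the neurons in $I$, let $P$ be the set of points of $\mathcal D$ that have this pattern and are at distance more than $2\theta$ from the walls of all neurons in $I$. These conditions are linear inequalities in $x_V$, so the projection of $P$ is convex. Split $P$ into
\[
P^-=P\cap\{F\le\theta\},\qquad P^+=P\cap\{F\ge2\theta\},\qquad P^0=P\cap\{\theta<F<2\theta\}.
\]
Lemma~\ref{lem:iso}, applied to the projections, gives
\begin{equation}
\label{eq:iso}
\min\{\mu(P^-),\mu(P^+)\}\le\frac{3k}{\zeta\bar\theta}\,\mu(P^0).
\end{equation}

We classify the pattern as positive if $\mu(P^+)\ge\mu(P^-)$ and as negative otherwise. The points within distance $2\theta$ of some wall have measure at most $2k\bar\theta$. Every other point of $\mathcal D$ lies in some $P^-$ if it is negative, and in some $P^+$ if it is positive. With $M=\bigcup_PP^0$, inequality \eqref{eq:iso} bounds the error by
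\begin{equation}
\label{eq:err}
2\zeta+2k\bar\theta+\frac{3k}{\zeta\bar\theta}\,\mu(M).
\end{equation}

It remains to bound $\mu(M)$. Let $x\in M$, and let $c$ be a nearest point of the closure of $K$. Then $c$ lies on a wall. As $d(x,c)<2\theta$, it lies on no wall of a neuron in $I$.

\emph{Case 1: $c$ lies on two walls.} Distinct walls that meet have linearly independent weight vectors. All their common points have the same projection onto the plane spanned by these vectors, and the projection of $x$ is within $2\theta$ of it. By Lemma~\ref{lem:sphere}(b), such points $x$ have measure at most $2\bar\theta^2$ for each pair of walls. In total, their measure is at most $k^2\bar\theta^2$.

\emph{Case 2: $c$ lies on exactly one wall $H_i$.} Two cells meet at $c$, and one of them, say $O$, is negative. The cap $B(x,F(x))$ avoids the closure of $K$, so it contains no point of $H_i$ near $c$. It is therefore tangent to $H_i$ at $c$. Thus $x=\gamma(F(x))$ for a unit normal $\nu$ of $H_i$, and $x$ has the azimuth of $c$ and polar angle $R_i\pm F(x)$ around $a_i$.

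We check that $(c,\nu)$ is a $\theta$-contact. Condition (C1) holds because $F(x)>\theta$. The cell $O$ is connected, since its projection to $V$ is convex and the fibers of the projection are connected. It is also invariant under reflection in $V$, so its closure contains the mirror image of $c$. As $x\in\mathcal D$, this image is at distance at least $2(\sqrt{\zeta/(2k)}-2\theta)>2\theta$ from $c$. This proves (C2).

So $c$ is a contact point of a neuron whose visibility is below $\alpha$. By Lemma~\ref{lem:sphere}(a), the points $x$ of this kind have measure at most $2\cdot(\sqrt D/2)\cdot\theta\cdot(\alpha+2\bar\theta)=\bar\theta(\alpha+2\bar\theta)$ for each wall.

Adding the two cases gives $\mu(M)\le\bar\theta(k\alpha+3k^2\bar\theta)=2k\alpha\bar\theta$. So \eqref{eq:err} is at most $\eps_0/2+2\alpha/3+6k^2\alpha/\zeta\le\eps_0$.
\end{proof}

\subsection{Growing the Network}

Most calls of \breed may return useless neurons. The last lemma shows that this only slows the algorithm down.

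\begin{lemma}
\label{lem:grow}
Let $I$ be a set of at most $k$ neurons. Suppose that for each of them, \breed returns an $\eta$-close neuron with probability at least $p$, where $0<p\le1$. Let $g^*=\sum_jo_jA_j$, where each $A_j$ is an AND of at most $J$ neurons from $I$ or their negations, and $\sum_j|o_j|\le W$. Suppose that $|g^*|\le U$ for all patterns in $\{0,1\}^I$, that $yg^*\ge1$ outside a set of measure $\eps_1$, and that
\[
(\eps_1+k\eta)(1+U)^2\le\eps/2 .
\]
Then the Growing NA reaches $L(g)\le\eps$ after an expected number of at most $256(J+1)W^2/(\eps^2p^J)$ iterations.
\end{lemma}

\begin{proof}
We may assume that no block $A_j$ uses a neuron twice. For each $h_i\in I$, independently, let $\tilde h_i$ be a result of \breed conditioned on being $\eta$-close to $h_i$. Let $\tilde A_j$ and $\tilde g$ arise from $A_j$ and $g^*$ by replacing every $h_i$ with $\tilde h_i$. Then $y\tilde g\ge1$ outside a set of measure $\eps_1+k\eta$, so $L(\tilde g)\le\eps/2$. Moreover, $\tilde g$ is a convex combination, with fixed coefficients, of the functions $\pm W\tilde A_j$ and the constants $\pm W$.

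Let the current network satisfy $L(g)>\eps$, and put $\nabla=-2y(1-yg)_+$. The function $t\mapsto(1-t)_+^2$ is convex and has a $2$-Lipschitz derivative. Convexity gives
\[
\E_x[\nabla\cdot(g-\tilde g)]\ge L(g)-L(\tilde g)\ge\eps/2 .
\]
The Lipschitz bound gives, for every function $a$ with $|a|\le W$,
\[
L(g)-L\big((1-\lambda)g+\lambda a\big)\ge\lambda\,\E_x[\nabla\cdot(g-a)]-4W^2\lambda^2 .
\]
We average this over the convex combination and over the $\tilde h_i$. It follows that for one of the signed blocks, the expected decrease of the loss is at least
\[
\lambda\eps/2-4W^2\lambda^2=\eps^2/(64W^2).
\]
Selection discards only decreases below $\eps^2/(128W^2)$. So the expected decrease after selection is at least $\eps^2/(128W^2)$.

An iteration picks the size and the sign of this block with probability $1/(2J+2)$. With probability at least $p^J$, each bred neuron is then $\eta$-close to the corresponding literal of the block. Here we use that the distribution of \breed is invariant under negation. Conditioned on these events, the new block is distributed as $\tilde A_j$.

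No iteration increases $L$. The drift of $L$ is therefore at least $\eps^2p^J/(256(J+1)W^2)$ as long as $L(g)>\eps$. Since $L(0)=1$ and $L\ge0$, the additive drift theorem \cite{HY01} gives the claim.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:deep}}
Let $J=k$, $W=2^k$, $\eps_0=\eps/16$ and $\eta=\eps/(16k)$. Define $\alpha$ and $\theta$ by \eqref{eq:param}, and let $\tau=\lceil C'D^6/(\alpha\eta)^4\rceil$.

Lemma~\ref{lem:visible} provides a set $I$ of neurons with visibility at least $\alpha$, and a $\pm1$-valued function $g^*$ of them with error at most $\eps_0$. We write $g^*$ as a signed sum of the at most $2^k$ blocks that each recognize one pattern in $\{0,1\}^I$. By Lemma~\ref{lem:breed}, every neuron in $I$ is bred up to error $\eta$ with probability $p=\Omega(\alpha^4\eta/k)=\Omega(\eps^9/k^{10})$.

Lemma~\ref{lem:grow} applies with $U=1$ and $\eps_1=\eps_0$. It bounds the expected number of iterations by $256(k+1)4^k/(\eps^2p^k)=(k/\eps)^{O(k)}$. Each iteration uses $O(k\tau)=D^6(k/\eps)^{O(1)}$ evaluations.
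\end{proofof}

\begin{proofof}{Theorem~\ref{thm:shallow}}
Define $\alpha$ and $\theta$ by \eqref{eq:param} with $\eps_0=\iota$. Let $\eta=\eps/(2k(1+W)^2)$ and $\tau=\lceil C'D^6/(\alpha\eta)^4\rceil$. If some neuron had visibility below $\alpha$, then Lemma~\ref{lem:visible} would give a function of the other neurons with error at most $\iota$. This is excluded. So Lemma~\ref{lem:breed} applies to all $k$ neurons, with $p=\Omega(\alpha^4\eta/k)$.

The sum $g^*=\sum_jo_jA_j$ takes non-zero integer values, so $yg^*\ge1$ almost everywhere. Lemma~\ref{lem:grow} applies with $U=W$ and $\eps_1=0$. Both $1/p$ and $\tau/D^6$ are polynomial in $k$, $W$, $1/\iota$ and $1/\eps$, and the bound follows.
\end{proofof}

\section{Lower Bounds}
\label{sec:lower}

Theorem~\ref{thm:deep} is exponential in $k$. Its proof also compares fitness values that may differ by amounts exponentially small in $D$. Two standard arguments show that the first feature is necessary and that high precision cannot be avoided. The second argument is the statistical query bound of Blum et al.\ \cite{BFJ94}.

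\begin{theorem}
\label{thm:lower}
Let $k\le D$, and consider any randomized algorithm that maintains a current network and learns about the target only through evaluations.
\begin{enumerate}
\item If each evaluation yields one bit, then on some network problem with $k$ neurons the algorithm needs $\Omega(2^k)$ evaluations in expectation to reach error $1/8$.
\item Suppose that all networks satisfy $|g|\le W$, where $W\ge1$, and that each evaluation returns $L(g)$ with an adversarial additive error of at most $\Delta\in(0,1/2)$. Then on some network problem with $k$ neurons the algorithm needs at least $\binom Dk\Delta^2/(8W^4)-1$ evaluations to reach $L(g)\le1/2$ with probability $1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we choose the target at random and fix the random bits of the algorithm.

For the first statement, let $h_i$ test whether $x_i>0$, and let $G$ be uniform. All $2^k$ cells have the same measure. Two targets that are both within error $1/8$ of one network differ on at most a quarter of the cells. By the entropy bound on Hamming balls, each network thus serves at most $2^{0.82\cdot2^k}$ of the $2^{2^k}$ targets. Within $t$ evaluations the algorithm can hold at most $2^{t+1}$ different networks. Its success probability is therefore at most $2^{t+1-0.18\cdot2^k}$.

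For the second statement, let $y=\prod_{i\in S}\sign(x_i)$ for a uniform $k$-element set $S$ of coordinates. These functions are orthonormal. Write $(1-yg)_+^2=a(g)+y\,b(g)$, where $a\ge1$ and $|b|\le2W^2$. The adversary answers $\E[a(g)]$ whenever this is allowed. By Bessel's inequality, for a fixed $g$ at most $4W^4/\Delta^2$ sets $S$ satisfy $|\E[y\,b(g)]|>\Delta$. For all other sets the answer is allowed, and $L(g)>1/2$. The success probability within $t$ evaluations is therefore at most $4(t+1)W^4/(\Delta^2\binom Dk)$.
\end{proof}

For constant $\eps$, the exponent $O(k\log k)$ in Theorem~\ref{thm:deep} is thus optimal up to the factor $\log k$ among algorithms that only accept or reject. For constant $k$ and $W$ and precision $\Delta=D^{-a}$, the second statement requires $\Omega(D^{k-2a})$ evaluations, compared with $O(D^6)$ for exact fitness.

\section{Conclusions}
\label{sec:concl}

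For uniform inputs and exact fitness values, we have shown that an elitist neuroevolutionary algorithm learns every layered threshold network of rank at most $D-3$. Its expected runtime is a fixed polynomial in $D$ times a factor $(k/\eps)^{O(k)}$. For irredundant two-layer targets with small integer output weights, the runtime is polynomial in all parameters. The local \oona contributes through its path and not through the solution it would converge to, and recombination turns this path into hidden neurons.

The algorithm is not the fixed-topology \oona. It trains neurons separately before inserting them, its parameters depend on the size of the target, and the network it returns need not have the architecture of the target. We have not optimized the exponents. It is open whether $(k/\eps)^{O(k)}$ can be improved to $2^{O(k)}\mathrm{poly}(1/\eps)$, for instance by reusing successful neurons, and whether irredundancy can be dropped from Theorem~\ref{thm:shallow}. Targets of full rank and non-uniform inputs also remain open, because the proofs use the convexity of the projected cells and the fact that a rotation preserves the measure of a cap.

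\end{document}
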